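\documentclass[12pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\src}{\theta}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{The Number of Distinct Packets in Preemptive Memoryless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network where fresher packets preempt older ones, many nodes may hold the same packet, and hence have exactly the same age of information. We ask how many distinct packets such a network can hold. The source is Poisson of rate $\lambda$, there are $n$ other nodes, and every link is memoryless with rate at least $\mu$. Writing $\rho=\lambda/\mu$, we show that the largest stationary mean number of distinct packets, over all such networks, is $1+\Theta(\min\{\rho n,(\rho n^2)^{1/3},n\})$. For $n^{-1/2}\le\rho\le n^{1/2}$, we also show that the largest mean number of most recent packets that are all still present is $\Theta((\rho n^2)^{1/5})$. For fixed rates, the two answers are of order $n^{2/3}$ and $n^{2/5}$. Both upper bounds come from an inequality between the lifetime of a packet and the total buffer time that it consumes. The same inequality shows that max-consensus gossip on any connected undirected graph with $n$ nodes and link rates at least $\mu$ leaves on average at most $1+O(n/\sqrt{\mu t})$ distinct values at time $t$, whatever the initial values.
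\end{abstract}

\section{Introduction}

In monitoring applications, a source keeps issuing timestamped updates, and a network tries to bring recent ones to all of its nodes. Performance is commonly measured by the age of information (AoI) \cite{KYG}. If the freshest packet available to a node $v$ at time $t$ was generated at time $g_v(t)$, then the age at $v$ is
\[
\Delta_v(t)=t-g_v(t).
\]

The age at a single node is well understood when service times are exponential and fresher packets preempt older ones. Bedewy \emph{et al.} \cite{BSS} proved that this policy is age optimal. Yates found the age distribution in line networks \cite{YatesMoments} and a recursion for the mean age in general networks \cite{YatesGossip}. Nasser, Issa and Abou-Faycal \cite{NIA} then showed that the stationary age at any node is distributed as the length of a shortest path with independent exponential weights. Maranzatto and Michelen \cite{MM} obtained a finite-time version and used it to find the order of the mean age on many graphs. Higher moments are treated in \cite{MU}.

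Less is known about the ages taken together. Abd-Elmagid and Dhillon \cite{AD} derive equations for their joint moments, and Moltafet \emph{et al.} \cite{MYCS} study the last few updates received by one monitor. The shortest-path representation does not extend to the joint law. The reason, given in \cite[Remark 1]{NIA}, is that two nodes can hold the same packet, so that their ages are tied, whereas the shortest-path lengths are almost surely distinct.

In this paper, we ask how common these ties must be. The shortest-path lengths take as many values as there are nodes. \emph{How many values can the true ages take?} Equivalently, how many different updates can be recovered by reading all the buffers at one instant? To our knowledge, this quantity has not been studied for general networks. The results above bound its mean by one plus the mean number of packets generated while one update floods the network. For $n$ nodes and unit rates, that bound can be of order $n$, which is trivial.

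We show that, for a fixed source rate and a fixed lower bound on the link rates, the largest possible mean is of order $n^{2/3}$. It is attained by about $n^{1/3}$ parallel lines, whereas a single line holds only order $\sqrt n$ packets. If we require an unbroken history, so that no recent update is missing, the answer becomes $n^{2/5}$. The upper bounds need no assumption on the degrees or the cycles of the graph, and no upper bound on the link rates.

On a line, packets can be traced back along coalescing random walks, whose $t^{-1/2}$ density decay is classical \cite{BG}. Through duality with the voter model, such walks count surviving opinions on general graphs; see Hermon \emph{et al.} \cite{HLYZ}. This approach does not carry over to our setting. A node accepts only fresher packets, so the ancestral lines are not random walks, and the number of copies of a packet is not a martingale. We instead view a packet and its successors as the two species of the escape model, which Kordzakhia \cite{Kord} studied on homogeneous trees, here with equal rates. We slightly accelerate the weaker species and leave the stronger one unchanged. The idea of using a perturbation that is hard to detect comes from lower bounds on fluctuations in first-passage percolation; see Chatterjee \cite{Chat}. Here it shows that a long-lived packet must consume a large amount of buffer time.

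\section{Main Result}

We use the model of \cite{NIA}.

\begin{Definition}
A \emph{single-source network} (SSN) is a finite directed graph $G=(V,E)$ without loops, with a rate $\mu_e>0$ on each edge, and with a node $\src$ of in-degree zero from which every node can be reached. For $n\ge1$ and $\mu>0$, let $\G(n,\mu)$ be the class of SSNs with $|V|=n+1$ and $\mu_e\ge\mu$ for all $e\in E$.
\end{Definition}

\paragraph{\bf Model}
The source $\src$ creates packets at the points of a Poisson process of rate $\lambda$. Each node stores one packet. Each edge $e$ has a Poisson clock of rate $\mu_e$, and all these processes are independent. When the clock of $(u,v)$ rings, $g_v$ is replaced by $\max\{g_u,g_v\}$. We work in the stationary regime, with the Poisson processes defined on the whole real line. Thus $g_v(t)$ is the latest generation time after which the edges of some path from $\src$ to $v$ have rung, in order, by time $t$.

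\paragraph{\bf Notation}
The number of distinct packets in the network is
\[
K=\big|\{\Delta_v(0):v\in V\}\big|.
\]
Let $R$ be the largest $r$ such that each of the $r$ most recently generated packets is stored somewhere at time $0$. Then $1\le R\le K\le n+1$. We put $\rho=\lambda/\mu$, and $\mu_{uv}=0$ for $(u,v)\notin E$. We write $D_v$ for the length of a shortest path from $\src$ to $v$ under independent weights $S_e\sim\mathrm{Exp}(\mu_e)$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{Theorem}\label{thm:K}
For all $n\ge1$ and $\lambda,\mu>0$,
\begin{equation}\label{eq:K}
c\min\big\{\rho n,(\rho n^2)^{1/3},n\big\}\;\le\;\sup_{G\in\G(n,\mu)}\E[K]-1\;\le\; C\min\big\{\rho n,(\rho n^2)^{1/3},n\big\}.
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm:R}
For all $n\ge1$, $\lambda,\mu>0$ and $G\in\G(n,\mu)$,
\[
\E[R]\le C\big(1+(\rho n^2)^{1/5}\big).
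\]
If $n^{-1/2}\le\rho\le n^{1/2}$, then some $G\in\G(n,\mu)$ satisfies $\E[R]\ge c(\rho n^2)^{1/5}$.
\end{Theorem}

\begin{Remark}
The middle term of the minimum in \eqref{eq:K} is the smallest when $n^{-1/2}\le\rho\le n$. At most $K$ nodes have an age that no other node shares. Hence, for fixed $\rho$, all but $O(n^{2/3})$ nodes are involved in ties on average. To make $\E[K]$ proportional to $n$, some link must have rate $O(\lambda/n)$.
\end{Remark}

The lower bounds are proved in Section~\ref{sec:examples}. For the upper bounds, we follow one packet at a time. Let $H_t$ be the set of nodes that store this packet, which we call its \emph{holders}, and let $X_t$ be the set of nodes that store a fresher one. Once the source has moved on to a fresher packet, this pair evolves as follows.

\begin{Definition}\label{def:chain}
On any finite directed graph with edge rates, the \emph{packet chain} is the Markov chain on pairs $(X,H)$ of disjoint node sets with the transitions
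\begin{align*}
(X,H)&\to(X\cup\{v\},H\setminus\{v\}) &&\text{at rate }\textstyle\sum_{u\in X}\mu_{uv},&& v\notin X,\\
(X,H)&\to(X,H\cup\{v\}) &&\text{at rate }\textstyle\sum_{u\in H}\mu_{uv},&& v\notin X\cup H.
\end{align*}
Transitions of the second kind are called \emph{births}. The \emph{lifetime} of the packet and its \emph{area} over $[s,t]$ are
\[
L=\inf\{t\ge0:H_t=\varnothing\},\qquad A(s,t)=\int_s^t|H_r|\,dr.
\]
A state is \emph{$\mu$-active} if, in every state with $H\ne\varnothing$ that can be reached from it (itself included), the transitions that change $H$ have total rate at least $\mu$.
\end{Definition}

Each node enters $H$ at most once and leaves it at most once, and $H$ stays empty after time $L$. The area is the buffer time that the packet consumes. Clearly $A(0,\infty)\ge L$. The following statement, from which our upper bounds are derived, improves the exponent from $1$ to $3/2$ in expectation.

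\begin{Theorem}\label{thm:area}
Start the packet chain in a $\mu$-active state. Then, for every $T\in(0,\infty]$,
\begin{equation}\label{eq:area}
\E\big[\min\{L,T\}^{3/2}\big]\le\frac{C}{\sqrt\mu}\,\E[A(0,T)].
\end{equation}
Moreover,
\begin{equation}\label{eq:weighted}
\E[L]\le C\int_0^\infty\frac{\E|H_s|}{\sqrt{1+\mu s}}\,ds.
\end{equation}
\end{Theorem}

\subsection{Accelerating the holders}

Fix $0<T<\infty$ and any initial state. For $0\le s\le T$, let
\[
N(s)=\Big|\bigcup_{s\le r\le T}H_r\Big|
\]
be the number of nodes that hold the packet at some time in $[s,T]$.

Suppose that the holders transmit slightly faster for a while, and that $X$ is left unchanged. Every later birth then occurs earlier, while the packet is overwritten at the same times as before, so the area grows. On the other hand, the acceleration is hard to detect unless it involves many births. The next lemma makes this precise.

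\begin{Lemma}\label{lem:speed}
Let $0\le s<s'\le T$ and $\varepsilon>0$, and put $\delta=\varepsilon(s'-s)/(1+\varepsilon)$. For all integers $x,m\ge1$,
\[
\PP[N(s')\ge x]\le\PP[N(s)\ge m]+\frac{\varepsilon\sqrt m}{2}+\frac{\E[A(0,T)]}{\delta x}.
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

Since degrees and rates may be arbitrarily large, we have no useful direct bound on $\PP[N(s)\ge m]$. However, this term has the same form as the left-hand side, and so the lemma can be iterated.

\begin{Lemma}\label{lem:iterate}
For every integer $x\ge1$,
\[
\PP[N(T/2)\ge x]\le\frac18+\frac{2^{10}\,\E[A(0,T)]}{T\sqrt x}.
\]
\end{Lemma}
\begin{proof}
For $j\ge0$, set
\[
s_j=2^{-j-1}T,\qquad x_j=64^jx,\qquad \varepsilon_j=\frac{2^{-j-3}}{\sqrt{x_{j+1}}}.
\]
Apply Lemma~\ref{lem:speed} with $(s,s',x,m,\varepsilon)=(s_{j+1},s_j,x_j,x_{j+1},\varepsilon_j)$. Since $\varepsilon_j\le1$, the corresponding $\delta_j$ satisfies
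\[
\delta_jx_j\ge\frac{\varepsilon_j}{2}\cdot2^{-j-2}T\,x_j=2^{-2j-9}\,T\sqrt{x_j}=2^{j-9}\,T\sqrt x.
\]
Therefore,
\[
\PP[N(s_j)\ge x_j]\le\PP[N(s_{j+1})\ge x_{j+1}]+2^{-j-4}+\frac{2^{9-j}\,\E[A(0,T)]}{T\sqrt x}.
\]
The probabilities vanish once $x_j>|V|$. Summing over $j$ proves the claim.
\end{proof}

\subsection{A recursive inequality for the lifetime}

So far we have made no assumption on the rates. We now use $\mu$-activity, which forces a long-lived packet to visit many nodes.

\begin{Lemma}\label{lem:rec}
If the initial state is $\mu$-active, then for every $t>0$,
\begin{equation}\label{eq:rec}
\PP[L>2t]\le\frac14\,\PP[L>t]+\frac{2^{12}\,\E[A(t,2t)]}{t\sqrt{1+\mu t}}.
\end{equation}
\end{Lemma}
\begin{proof}
We first show that, from every $\mu$-active state and for every $T>0$,
\begin{equation}\label{eq:onestep}
\PP[L>T]\le\frac14+\frac{2^{12}\,\E[A(0,T)]}{T\sqrt{1+\mu T}}.
\end{equation}
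If $\mu T\le64$, this follows from $\PP[L>T]\le\E[A(0,T)]/T$.

Assume that $\mu T>64$. Until time $L$, the changes of $H$ have intensity at least $\mu$. Thin them to intensity exactly $\mu$, and continue after time $L$ with an independent Poisson process of rate $\mu$. The result is a Poisson process of rate $\mu$. Let $Z$ be its number of points in $(T/2,T]$. By Chebyshev's inequality,
\[
\PP[Z\le\mu T/4]\le\frac{8}{\mu T}\le\frac18.
\]
On $\{L>T\}$, the set $H$ changes at least $Z$ times during $(T/2,T]$. Each change involves a node counted by $N(T/2)$, and each node is involved at most twice. Hence $N(T/2)\ge Z/2$ on this event, and
\[
\PP[L>T]\le\frac18+\PP[N(T/2)\ge x],\qquad\text{where }x=\lceil\mu T/8\rceil.
\]
Since $\sqrt x\ge\frac13\sqrt{1+\mu T}$, Lemma~\ref{lem:iterate} gives \eqref{eq:onestep}.

The state at time $t$ is again $\mu$-active. On the event $\{L>t\}$, apply \eqref{eq:onestep} to this state with $T=t$. The Markov property then yields \eqref{eq:rec}.
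\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Let $T<\infty$, and put
\[
J=\int_0^T\PP[L>t]\sqrt t\,dt=\frac23\,\E\big[\min\{L,T\}^{3/2}\big].
\]
Multiply \eqref{eq:rec} by $\sqrt t$ and integrate over $(0,T/2)$. We get
\[
2^{-3/2}J\le\frac J4+\frac{2^{12}}{\sqrt\mu}\int_0^{T/2}\E[A(t,2t)]\,\frac{dt}{t}\le\frac J4+\frac{2^{12}\ln2}{\sqrt\mu}\,\E[A(0,T)],
\]
where the last step uses Fubini's theorem and $\int_{s/2}^sdt/t=\ln2$. Since $2^{-3/2}>1/4$, this proves \eqref{eq:area} for finite $T$. Monotone convergence gives the case $T=\infty$.

For \eqref{eq:weighted}, note that $\E[L]\le2|V|/\mu<\infty$, because $H$ changes at most $2|V|$ times. Integrating \eqref{eq:rec} over $(0,\infty)$ gives
\[
\frac{\E[L]}2\le\frac{\E[L]}4+2^{12}\int_0^\infty\E|H_s|\int_{s/2}^s\frac{dt}{t\sqrt{1+\mu t}}\,ds.
\]
The inner integral is at most $\sqrt2\ln2/\sqrt{1+\mu s}$, and the claim follows.
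\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:K} and~\ref{thm:R}}

Let $G\in\G(n,\mu)$, and condition on the generation times. Consider a packet whose successor is generated $\gamma$ time units after it. We call $\gamma$ the \emph{gap} of the packet, and we measure time from the generation of the successor, when the packet becomes \emph{obsolete}. Then $(X_t,H_t)_{t\ge0}$ is a packet chain with $X_0=\{\src\}$ and a random set $H_0$. Its law depends on the generation times only through $\gamma$, and we denote it by $\PP_\gamma$.

The initial state is $\mu$-active. Indeed, every node of $X\cup H$ can be reached from $\src\in X$ by a path inside $X\cup H$, and the transitions preserve this property. If $H\ne\varnothing$, such a path contains an edge from $X$ to $H$. This edge removes a holder at rate at least $\mu$.

The set of nodes whose packet is at least as fresh as a given one starts from $\{\src\}$, and it grows along each outgoing edge $e$ at rate $\mu_e$. By memorylessness, it has the law of $\{v:D_v\le t\}$ after $t$ time units. This is the shortest-path representation of \cite{NIA}, in the form given in \cite[Lemma 3]{MM}. Applying it to $X_t\cup H_t$ and to $X_t$, and subtracting, we obtain
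\begin{equation}\label{eq:marginal}
\PP_\gamma[v\in H_t]=\PP[t<D_v\le t+\gamma],\qquad t\ge0.
\end{equation}
Consequently $\E_\gamma[A(0,\infty)]=\sum_{v\ne\src}\E[\min\{\gamma,D_v\}]\le n\gamma$. By Theorem~\ref{thm:area},
\begin{equation}\label{eq:life}
\E_\gamma\big[L^{3/2}\big]\le\frac{Cn\gamma}{\sqrt\mu},\qquad\text{and hence}\qquad p(\gamma,t):=\PP_\gamma[L>t]\le\frac{Cn\gamma}{\sqrt\mu\,t^{3/2}}.
\end{equation}

We now return to the stationary network at time $0$. Write the past generation times as $-W_1>-W_2>\cdots$, where $W_i=\Gamma_1+\dots+\Gamma_i$ and the $\Gamma_i$ are independent $\mathrm{Exp}(\lambda)$ variables. The most recent packet is stored at the source. For $i\ge2$, the $i$-th most recent packet has gap $\Gamma_i$ and has been obsolete for time $W_{i-1}$. Given the generation times, it is present with probability $p(\Gamma_i,W_{i-1})$.

Since $\Gamma_i$ is independent of $W_{i-1}$, and the $W_i$ form a Poisson process of rate $\lambda$, we obtain the following form of Little's law:
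\begin{equation}\label{eq:little}
\E[K]-1=\lambda\int_0^\infty\E[p(\Gamma,t)]\,dt=\lambda\,\E[L].
\end{equation}
Here $L$ is the lifetime of a packet with a random gap $\Gamma\sim\mathrm{Exp}(\lambda)$. Jensen's inequality and \eqref{eq:life} give
\[
\E[K]-1\le\lambda\,\E\big[L^{3/2}\big]^{2/3}\le C\lambda\Big(\frac{n}{\lambda\sqrt\mu}\Big)^{2/3}=C(\rho n^2)^{1/3}.
\]
Also, $X$ gains a node at rate at least $\mu$ until $X=V$. Hence $\E[L]\le n/\mu$ and $\E[K]-1\le\rho n$. Together with $K-1\le n$, this proves the upper bound in Theorem~\ref{thm:K}.

For Theorem~\ref{thm:R}, let $r\ge3$ and $y=(\rho n^2)^{1/5}$. If $R\ge2r$, then among the packets numbered $r+1,\dots,2r$, the one with the smallest gap is present. This packet is determined by the generation times, and it has been obsolete for time at least $W_r$. Its gap is $\mathrm{Exp}(r\lambda)$ and is independent of $W_r$. Moreover,
\[
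\E\big[W_r^{-3/2}\big]\le\E\big[W_r^{-2}\big]^{3/4}=\Big(\frac{\lambda^2}{(r-1)(r-2)}\Big)^{3/4}\le C\Big(\frac\lambda r\Big)^{3/2}.
\]
Thus \eqref{eq:life} implies
\[
\PP[R\ge2r]\le\frac{Cn}{\sqrt\mu}\cdot\frac1{r\lambda}\cdot\Big(\frac\lambda r\Big)^{3/2}=C\Big(\frac yr\Big)^{5/2}.
\]
We sum this bound over $r\ge\max\{3,y\}$, and bound the remaining probabilities by $1$. This yields $\E[R]\le C(1+y)$.\hfill$\square$

\section{Examples}\label{sec:examples}

We first look at a single line, which is far from extremal when $\rho=1$. We then show that parallel lines attain the lower bounds in Theorems~\ref{thm:K} and~\ref{thm:R}.

\subsection{A single line}

Take the line $\src=v_0\to v_1\to\dots\to v_n$, with all rates equal to $\lambda$. The following is the usual computation for coalescing walks. Timestamps are nonincreasing along the line, so at every ring the receiver copies the packet of the sender.

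Trace the packets of $v_{j-1}$ and $v_j$ backward in time. Each trace steps toward the source at rate $\lambda$, and its last step is the generation of the packet. The two packets coincide exactly when the rear trace catches the front one before the latter has made $j$ steps. Put $u_i=\binom{2i}{i}4^{-i}$. Counting Catalan paths, the catch occurs after exactly $i<j$ steps of the front trace with probability $u_i/(2i+2)=u_i-u_{i+1}$. Hence the two packets differ with probability $u_j$, and
\[
\E[K]=\sum_{j=0}^nu_j=(2n+1)\binom{2n}{n}4^{-n}\sim2\sqrt{n/\pi}.
\]

\subsection{Parallel lines}

For an integer $1\le\ell\le n$, let $w=\lfloor n/\ell\rfloor$, so that $w\ge n/(2\ell)$. Let $G_\ell\in\G(n,\mu)$ consist of $w$ disjoint directed lines of $\ell$ nodes, each fed by the source. The remaining nodes are attached directly to the source. All rates equal $\mu$. We need an elementary estimate.

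\begin{Lemma}\label{lem:erlang}
For every integer $j\ge1$, the Erlang density $f_j(z)=z^{j-1}e^{-z}/(j-1)!$ is at least $1/(9\sqrt j)$ on $[j-1,j+\sqrt j]$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:erlang}.
\end{proof}

Let $0\le t<\ell/\mu$ and $j=\lfloor\mu t\rfloor+1\le\ell$. If $v$ is the $j$-th node of a line, then $\mu D_v$ has density $f_j$. By \eqref{eq:marginal} and Lemma~\ref{lem:erlang},
\[
\PP_\gamma[v\in H_t]\ge\frac{\min\{\mu\gamma,\sqrt j\}}{9\sqrt j}\ge\frac19\min\Big\{1,\frac{\mu\gamma}{\sqrt\ell}\Big\}.
\]
Given the generation times, the lines are independent. Therefore,
\begin{equation}\label{eq:lines}
1-p(\gamma,t)\le\exp\Big(-\frac w9\min\Big\{1,\frac{\mu\gamma}{\sqrt\ell}\Big\}\Big),\qquad0\le t<\ell/\mu.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:K}]
In \eqref{eq:little}, keep only the times $t<\ell/\mu$ and the event $\{\Gamma\ge1/\lambda\}$, which has probability $1/e$. Since $w\ge1$, inequality \eqref{eq:lines} gives
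\[
\E[K]-1\ge c\rho\ell\min\Big\{1,\frac{w}{\rho\sqrt\ell}\Big\}\ge c\min\Big\{\rho\ell,\frac n{\sqrt\ell}\Big\}.
\]
There are three cases.
\begin{itemize}
\item If $\rho\le n^{-1/2}$, take $\ell=n$. The last minimum is $\rho n$.
\item If $n^{-1/2}<\rho<n$, take $\ell=\lfloor(n/\rho)^{2/3}\rfloor$. The minimum is at least $\frac12(\rho n^2)^{1/3}$.
\item If $\rho\ge n$, take $\ell=1$. The minimum is $n$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:R}]
Let $y=(\rho n^2)^{1/5}$. The assumption on $\rho$ gives $y\le\sqrt n$ and $1\le y/\rho\le n^{4/5}$. Take $\ell=\lfloor y/\rho\rfloor$. Then
\[
\rho\ell\ge\frac y2,\qquad w\ge\frac{n^{1/5}}2,\qquad\frac{\rho\sqrt\ell}{w}\le\frac{2\rho\ell^{3/2}}{n}\le\frac2y.
\]
Let $r=\lfloor y/80\rfloor$, and put $W_0=0$. If $R\le r$, then one of the packets numbered $2,\dots,r+1$ is missing. Each of them has been obsolete for time at most $W_r$. By \eqref{eq:lines}, Markov's inequality, and the bound $\E[e^{-a\Gamma}]\le\lambda/a$,
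\begin{align*}
\PP[R\le r]&\le\PP[W_r\ge\ell/\mu]+r\Big(e^{-w/9}+\E\Big[e^{-w\mu\Gamma/(9\sqrt\ell)}\Big]\Big)\\
&\le\frac r{\rho\ell}+re^{-w/9}+\frac{9r\rho\sqrt\ell}{w}
\le\frac{20r}{y}+\sqrt n\,e^{-n^{1/5}/18}.
\end{align*}
This is at most $1/2$ when $n$ exceeds a universal constant $n_0$, and then $\E[R]\ge(r+1)/2\ge y/160$. For $n\le n_0$, we have $R\ge1\ge y/\sqrt{n_0}$.
\end{proof}

\section{Applications}

In this section we draw three further consequences of Theorem~\ref{thm:area}.

\subsection{A bound from the marginal age distributions}

By \cite[Theorem 1]{NIA}, the age at $v$ is distributed as $D_v$ plus an independent $\mathrm{Exp}(\lambda)$ variable. Although $K$ depends on the joint law of the ages, these marginals are enough to bound its mean in a given network.

\begin{Corollary}\label{cor:marginal}
For every $G\in\G(n,\mu)$ and every $\lambda>0$,
\[
\E[K]\le1+C\sum_{v\ne\src}\E\Big[\frac1{\sqrt{1+\mu D_v}}\Big].
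\]
\end{Corollary}
\begin{proof}
For $0\le a\le b$, we have $\int_a^b(1+\mu s)^{-1/2}\,ds\le2(b-a)/\sqrt{1+\mu b}$. Hence \eqref{eq:weighted} and \eqref{eq:marginal} give
\[
\E_\gamma[L]\le C\sum_{v\ne\src}\E\bigg[\int_{\max\{D_v-\gamma,0\}}^{D_v}\frac{ds}{\sqrt{1+\mu s}}\bigg]\le C\gamma\sum_{v\ne\src}\E\Big[\frac1{\sqrt{1+\mu D_v}}\Big].
\]
Average over the gap and use \eqref{eq:little}.
\end{proof}

For example, suppose that all rates lie in $[\mu,b\mu]$ and that at most $b$ nodes lie at each hop distance from the source. This covers the cascades of triangles in \cite{NIA} when their rates are comparable. The largest hop distance reached by a flooded update increases by one at rate at most $b^3\mu$. So if $v$ is at hop distance $d\ge2$, then $b^3\mu D_v$ stochastically dominates a variable with density $f_d$, whose reciprocal has mean $1/(d-1)$. By Jensen's inequality, the term of $v$ in Corollary~\ref{cor:marginal} is at most $\sqrt{b^3/(d-1)}$. For fixed $b$, we conclude that $\E[K]=O(\sqrt n)$, however fast the source is.

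\subsection{Max-consensus from arbitrary initial values}

Without a source, the rule $g_v\leftarrow\max\{g_u,g_v\}$ is a gossip algorithm for computing the maximum of the initial values. Such algorithms are usually analyzed through their time to consensus; see, e.g., \cite{AHH}. Theorem~\ref{thm:area} bounds the number of remaining candidates at every time. We say that a set of nodes is \emph{$\mu$-connected} if the pairs $\{u,v\}$ in it with $\min\{\mu_{uv},\mu_{vu}\}\ge\mu$ form a connected graph on that set.

\begin{Theorem}\label{thm:consensus}
Consider a network without a source whose $n$ nodes are $\mu$-connected, and give the nodes arbitrary real initial values. The number $K(t)$ of distinct values at time $t>0$ satisfies
\[
\E[K(t)]\le1+\frac{Cn}{\sqrt{\mu t}}.
\]
On a path with all rates equal to $\mu$ and strictly decreasing initial values, $\E[K(t)]\ge cn/\sqrt{\mu t}$ whenever $1\le\mu t\le n/2$.
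\end{Theorem}
\begin{proof}
Let $a$ be an initial value other than the maximum. The sets $X_t=\{v:g_v(t)>a\}$ and $H_t=\{v:g_v(t)=a\}$ form a packet chain with $X_0\ne\varnothing$. Denote its lifetime and area by $L_a$ and $A_a$.

If $H\ne\varnothing$, then $H$ is a nonempty proper subset of the nodes. So there are $u\in H$ and $v\notin H$ with $\mu_{uv},\mu_{vu}\ge\mu$. If $v\in X$, then $u$ leaves $H$ at rate at least $\mu$. Otherwise, $v$ enters $H$ at rate at least $\mu$. The initial state is thus $\mu$-active, and \eqref{eq:area} gives
\[
\E[K(t)]-1=\sum_a\PP[L_a>t]\le\frac{C}{\sqrt\mu\,t^{3/2}}\sum_a\E[A_a(0,t)].
\]
Each node stores one value at a time, so the last sum is at most $nt$.

On the path $1,\dots,n$, the nodes whose value is at least the initial value of node $i$ form an initial segment. Its endpoint starts at $i$ and advances at rate $\mu$ until it reaches $n$. Let $k=\lfloor\mu t\rfloor$. For $2\le i\le n-k$, node $i+k$ holds the initial value of node $i$ at time $t$ with probability
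\[
\PP[\mathrm{Poisson}(\mu t)\ge k]-\PP[\mathrm{Poisson}(\mu t)\ge k+1]=f_{k+1}(\mu t)\ge\frac1{9\sqrt{k+1}},
\]
by Lemma~\ref{lem:erlang}. The value of node $1$ always survives. Summing over $i$ gives $\E[K(t)]\ge(n-k)/(9\sqrt{k+1})$, which proves the lower bound.
\end{proof}

\subsection{Networks with slow links}

In gossip models such as \cite{YatesGossip}, the links leaving the source become slower as $n$ grows. When the other nodes are connected by two-way links, we do not need a lower bound on every rate.

\begin{Corollary}
Let $G$ be an SSN whose $n$ non-source nodes are $\mu$-connected, all other rates being arbitrary. Then $\E[K]\le2+C(\rho n^2)^{1/3}$.
\end{Corollary}
\begin{proof}
Fix $t>0$. Starting from the packets stored at time $-t$, run a second copy of the dynamics on $V\setminus\{\src\}$, with the same clocks but without the edges of the source. At time $0$, each node of the original network stores either the same packet as in the copy, or a packet that the source held during $[-t,0]$. By Theorem~\ref{thm:consensus},
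\[
\E[K]\le\Big(1+\frac{Cn}{\sqrt{\mu t}}\Big)+(1+\lambda t).
\]
Choose $\mu t=(n/\rho)^{2/3}$.
\end{proof}

\section{Conclusion}

The ties that separate the true ages from their shortest-path representation involve almost every node of a large network, as long as the ratio of the source rate to the slowest link rate stays bounded. For a fixed ratio, $n$ buffers hold on average $O(n^{2/3})$ distinct packets and an unbroken history of $O(n^{2/5})$ packets. Both orders are attained by parallel lines.

We have not optimized the constants. It would be interesting to know whether the path with decreasing values is exactly extremal in Theorem~\ref{thm:consensus}, rather than only up to a constant factor. We have also proved the lower bound in Theorem~\ref{thm:R} only in the stated range of $\rho$.

Another direction is to allow service times that are not memoryless. Some randomness is necessary, since a line of perfectly synchronized deterministic links acts as a shift register and keeps $n$ consecutive packets. How the number of distinct packets depends on the variability of the service times remains open.

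\appendices

\section{Proof of Lemma~\ref{lem:speed}}\label{app:speed}

We first construct the packet chain so that the holders can be accelerated without affecting $X$. Give each edge $e$ two independent Poisson clocks $\Pi_e$ and $\Pi'_e$, both of rate $\mu_e$.
\begin{itemize}
\item At a ring of $\Pi_{uv}$, if $u\in X$, then $v$ is added to $X$ and removed from $H$.
\item At a ring of $\Pi'_{uv}$, if $u\in H$ and $v\notin X$, then $v$ is added to $H$.
\end{itemize}
These rules give the rates of Definition~\ref{def:chain}, and $X$ depends only on the clocks $\Pi$. Let $\tau_v$ and $\sigma_v$ be the times at which $v$ enters $X$ and $H$, respectively. They equal $0$ for initial members and $\infty$ if the entry never occurs. Then $v\in H_r$ if and only if $\sigma_v\le r<\tau_v$.

Define the increasing bijection
\[
\varphi(r)=\begin{cases}
r,&0\le r\le s,\\
s+(r-s)/(1+\varepsilon),&s\le r\le s',\\
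r-\delta,&r\ge s',
\end{cases}
\]
and note that $\varphi(r)\le r$. Construct $(X,\hat H)$ by the same rules and from the same initial state, but with every ring $r$ of the clocks $\Pi'$ moved to $\varphi(r)$. We mark the quantities of this process with a hat.

We claim that, almost surely,
\begin{equation}\label{eq:earlier}
\hat\sigma_v\le\varphi(\sigma_v)\qquad\text{whenever }\sigma_v<\infty.
\end{equation}
This holds for $v\in H_0$, and we use induction on the order of births. Suppose that $v$ is born at time $r$ through the edge $(u,v)$. Almost surely no two clocks ring together, so $\sigma_u<r<\min\{\tau_u,\tau_v\}$. By the induction hypothesis,
\[
\hat\sigma_u\le\varphi(\sigma_u)<\varphi(r)\le r<\min\{\tau_u,\tau_v\}.
\]
Thus, when the moved clock rings at time $\varphi(r)$, we have $u\in\hat H$ and $v\notin X$. Hence $v\in\hat H_{\varphi(r)}$, which proves \eqref{eq:earlier}.

Now suppose that $v\in H_r$ for some $r\in[s',T]$. Then $\hat\sigma_v\le\varphi(r)=r-\delta$ and $\tau_v>r$. So $v$ belongs to $\hat H$ throughout $[r-\delta,r]\subseteq[0,T]$. Summing over these nodes, we get
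\begin{equation}\label{eq:gain}
\hat A(0,T)\ge\delta N(s').
\end{equation}

It remains to compare the laws of the trajectories on $[0,T]$. Let $\PP$ be the law of the original chain and $\hat\PP$ the law of the accelerated one. The moved clocks are independent Poisson processes whose rates are multiplied by $1+\varepsilon$ on $(s,s'-\delta]$ and are unchanged elsewhere. Hence $\hat\PP$ is obtained from $\PP$ by multiplying all birth rates by $1+\varepsilon$ on this interval. Let $\QQ$ be the law obtained by applying this factor only on $(s,\zeta]$, where $\zeta$ is the earlier of $s'-\delta$ and the time of the $m$-th birth after $s$. Consider the event
\[
\mathcal E=\{A(0,T)\ge\delta x\}\cup\{\text{at least $m$ births occur in }(s,T]\}.
\]
The laws $\hat\PP$ and $\QQ$ agree on trajectories with fewer than $m$ births in $(s,T]$. They therefore give the same probability to the complement of $\mathcal E$. With \eqref{eq:gain}, this shows that
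\begin{equation}\label{eq:toQ}
\PP[N(s')\ge x]\le\hat\PP[\mathcal E]=\QQ[\mathcal E].
\end{equation}

Let $B\le m$ be the number of births in $(s,\zeta]$, and let
\[
\Lambda=\int_s^\zeta\sum_{u\in H_r}\ \sum_{v\notin X_r\cup H_r}\mu_{uv}\,dr
\]
be the integrated birth rate. By optional stopping, $\E[\Lambda]=\E[B]$ under $\PP$. The likelihood ratio of the two jump processes is $d\QQ/d\PP=(1+\varepsilon)^Be^{-\varepsilon\Lambda}$. Their relative entropy is thus
\[
D(\PP\,\|\,\QQ)=\big(\varepsilon-\ln(1+\varepsilon)\big)\,\E[B]\le\frac{m\varepsilon^2}2.
\]
Pinsker's inequality gives $\QQ[\mathcal E]\le\PP[\mathcal E]+\varepsilon\sqrt m/2$.

Finally, $m$ births in $(s,T]$ involve $m$ distinct nodes, and so they imply $N(s)\ge m$. By Markov's inequality,
\[
\PP[\mathcal E]\le\frac{\E[A(0,T)]}{\delta x}+\PP[N(s)\ge m].
\]
Combining the last two bounds with \eqref{eq:toQ} proves the lemma.\hfill$\square$

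\section{Proof of Lemma~\ref{lem:erlang}}\label{app:erlang}

The density $f_j$ is decreasing on $[j-1,\infty)$, so it is enough to bound $f_j(j+\sqrt j)$. Stirling's bound $j!\le e\,j^{j+1/2}e^{-j}$ gives
\[
f_j(j)=\frac{j^je^{-j}}{j!}\ge\frac1{e\sqrt j}.
\]
Using $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, we also have
\[
\frac{f_j(j+\sqrt j)}{f_j(j)}=\big(1+j^{-1/2}\big)^{j-1}e^{-\sqrt j}\ge\frac12\exp\Big(j\ln\big(1+j^{-1/2}\big)-\sqrt j\Big)\ge\frac{e^{-1/2}}2.
\]
The claim follows because $2e^{3/2}<9$.\hfill$\square$

\end{document}
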